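# How Much Noise Does Intermediate-Result Perturbation Need in Vertical Federated Learning?

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much noise is needed to make HDP-VFL private. In this vertical federated learning algorithm, two parties perturb the intermediate results they exchange and leave their own weights unperturbed. For logistic regression we give necessary and sufficient conditions on the two noise levels. The conditions are dimension-free and agree up to absolute constants and a power of $\log(1/\delta)$. For example, fix a small privacy budget and the number of epochs, take weak regularization, and let the learning rate divided by the batch size be $n^{-a}$ with $0<a\le 1/2$. The least sufficient common noise level is then $\Theta((n^a/\log n)^{1/3})$, whereas the published calibration is $\Theta(n^{1/2-a})$. For $a<3/8$ the published noise can be reduced by a polynomial factor. For $3/8<a<1/2$ it gives no privacy: an honest-but-curious party distinguishes two adjacent datasets with probability tending to one. The cause is that one party's weights store the other party's noise, multiplied by private features, until regularization or clipping erases it. Our main technical result bounds the time this erasure takes.

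## 1 Introduction

In vertical federated learning (VFL), organizations that hold different features of the same individuals train one model by exchanging intermediate results (IRs). Homomorphic encryption can protect the IRs [2], but it is expensive. Wang et al. [1] proposed HDP-VFL, which adds Gaussian noise to them instead. The passive party sends noisy partial predictions, the active party returns noisy residuals, and each party updates and clips its own weights. The noise is calibrated to the $\ell_2$-sensitivity of the entire sequence of IRs, which [1] bounds through the stability of stochastic gradient descent (SGD).

Two effects are missing from this calibration. First, the passive party multiplies a private feature by a *noisy* residual and adds the product to its weights. The active party knows that residual, and every later prediction measures the product again. More noise from the active party therefore makes the passive party's leak larger. Second, the same noise drives the weights against the clipping boundary, which erases what they have stored. Privacy depends on which effect prevails.

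We make three contributions. First, we prove a dimension-free bound on the erasure time and derive a sufficient noise level from it (Theorem 1). Second, we construct one-dimensional examples showing that every term of this bound is needed (Theorem 2). Third, we find the optimal common noise level up to a constant factor (Theorem 3), and exhibit a range in which the calibration of [1] fails completely (Theorem 4). Table 1 gives the comparison. Above $n^{-1/2}$, larger steps need *less* noise.

**Table 1.** Orders of the noise level for $n$ records, a fixed small budget, fixed epochs and weak regularization.

| Learning rate / batch size | Calibration of [1] | Least sufficient common level |
|---|---|---|
| constant | $n^{1/2}$ | $1$ |
| $n^{-a}$, $0<a\le 3/8$ | $n^{1/2-a}$ (more than needed) | $(n^a/\log n)^{1/3}$ |
| $n^{-a}$, $3/8<a\le 1/2$ | $n^{1/2-a}$ (too little) | $(n^a/\log n)^{1/3}$ |
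| $n^{-a}$, $a>1/2$ | $1$ | $1$ |

## 2 Related Works

**Privacy-preserving VFL:** We use the standard notion of two-party differential privacy (DP) [3]. Hu et al. [4] recover a one-dimensional passive feature from exact inner products by inverting the weight update. Our attack also uses the update rule, but works through the noise. Adjacency notions and noise calibration for released embeddings are studied in [5]. Auddy, Cai and Chakraborty [6] obtain minimax rates for vertical linear regression. Their protocols use fresh records in each round and depend on earlier records only through the transcript, so the hidden state studied here does not arise. We know of no earlier matching bounds for IR perturbation with unperturbed local weights.

**Privacy amplification by iteration:** Contraction improves the privacy of noisy SGD [7]. In the work closest to ours, Altschuler and Talwar [8] show that on a bounded domain the privacy loss eventually stops growing; see also [9]. These results need the injected noise and the intermediate iterates to be hidden. Here the adversary knows all the noise injected into the weights and sees a noisy measurement of every iterate, so those results do not apply.

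**Stability and synchronization:** Our energy estimates follow the co-coercivity argument for SGD [10] and the $H^\infty$ analysis of least mean squares [11]. It is known that common noise brings reflected Brownian motions together [12], and that escape times are exponential in the inverse temperature [13]. Steering one copy of a process by feedback and paying for it with a change of measure is also an established technique [14]. What we need beyond these ideas is a bound that is uniform over dimensions and feature sequences, with a second learner inside the feedback loop.

## 3 Preliminaries

**Vertical Federated Learning.** For $j=1,\dots,n$, the active party holds a feature vector $x_j^A$ and a label $y_j\in\{-1,+1\}$. The passive party holds a feature vector $x_j$. All feature vectors have Euclidean norm $|\cdot|$ at most $1$. The loss is $\ell(\theta,y)=\log(1+\exp(-y\theta))$, and $\ell'$ is its derivative in $\theta$.

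Training takes $e$ epochs with batch size $b$, hence $T=en/b$ steps. The letter $e$ always denotes the number of epochs. We assume that $n$ is even and that $n/b\ge2$ is an integer. A *schedule* is a public sequence of batches $S_1,\dots,S_T$ that uses each record once per epoch. The *cyclic* schedule uses the order $1,\dots,n$ in every epoch.

The learning rate is $\eta\in(0,1]$ and the $\ell_2$ regularization parameter is $\lambda\in[0,1/8]$. The clipping radius is $1$, as in the main experiment of [1]. Put
$$h=\eta/b,\qquad \alpha=1-\eta\lambda,\qquad \Pi(w)=w/\max(1,|w|).$$

**Differential Privacy.** Two datasets are adjacent if they differ in one party's part of one record. Both parties follow the protocol. The *transcript* consists of the messages in both directions. We write $P,P'$ for its laws on adjacent datasets $D,D'$.

**Definition 1 (Safe noise).** A pair of noise levels is *$(\epsilon,\delta)$-safe* if $P(\mathcal S)\le\exp(\epsilon)P'(\mathcal S)+\delta$ for all events $\mathcal S$, all adjacent datasets of any dimension, all schedules, and all public initial weights of norm at most $1$.

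Each party knows the transcript, and its whole view is a function of the transcript and its own data. So safety is exactly privacy of each party against the other. By post-processing, it implies both guarantees sought in [1]: DP for the IRs and joint DP for the weights.

## 4 Intermediate-Result Perturbation

### 4.1 Algorithms

Let $A_t$ and $X_t$ be the matrices whose rows are the active and passive features in $S_t$. Let $\omega_t$ and $w_t$ be the active and passive weights. We index each noise level by the party that adds it.

**Algorithm 1 (HDP-VFL [1] with free noise levels $\sigma_A,\sigma_B>0$).** For $t=1,\dots,T$, draw independent $\zeta_t,z_t\sim\mathcal N(0,I_b)$.

1. The passive party sends $p_t=X_tw_t+\sigma_B\zeta_t$.
2. The active party computes $r_t=\ell'(A_t\omega_t+p_t,\,y_{S_t})$ coordinatewise and sends $m_t=r_t+\sigma_Az_t$.
3. The active party sets $\omega_{t+1}=\Pi(\alpha\omega_t-hA_t^{\top}r_t)$.
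4. The passive party sets $\tilde w_{t+1}=\alpha w_t-hX_t^{\top}m_t$ and $w_{t+1}=\Pi(\tilde w_{t+1})$.

Lemmas 3 and 4 of [1] prescribe noise levels of order
$$\sigma_A\asymp\sigma_B\asymp\frac{\sqrt{\log(1.25/\delta)}}{\epsilon}\sqrt{e+e^3nh^2}.\tag{1}$$

### 4.2 Examples

Our lower bounds use three adjacent pairs. Each has scalar passive features, zero active features and the cyclic schedule. Only $x_1$ changes.

- **Example A.** All $x_j=1$, all $y_j=+1$, $w_1=1$, and $x_1'=0$. The leak is in record 1's own predictions.
- **Example B.** $x_j=1$ on the second batch and $x_j=0$ elsewhere, $w_1=0$, and $x_1'=1$. The labels are arbitrary. The leak is in the batch that follows record 1.
- **Example C.** All $x_j=1$, the labels alternate $+1,-1,\dots$, $w_1=0$, and $x_1'=0$. The leak is spread over many later batches.

The intuition for Example C is as follows. A visit to record 1 shifts the weight by about $h\sigma_A$. Each later record measures this shift with noise $\sigma_B$, so increasing both noise levels by the same factor does not hide it. The smoothed loss has curvature about $1/\sigma_B$, so the weight fluctuates around zero with variance about $h\sigma_A^2\sigma_B$. When this variance is small, clipping is exponentially rare and the shift survives.

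## 5 Theoretical Analyses

Given a transcript, a party's weights and the means of its messages are determined by its data and the messages it received. We can therefore replay one transcript on two datasets.

**Definition 2 (Replay sensitivity).** Let $D,D'$ be adjacent. Let $\mu_t,\mu_t'$ be the means of the $t$-th message of the party whose data differ, computed from $D$ and $D'$ on the same transcript. Put $V=\sum_{t}|\mu_t-\mu'_t|^2$.

**Parameters.** With the convention $1/0=\infty$, define
$$v=\min\{1,h^2\sigma_A^2\},\qquad \tau=h\sigma_A^2\sigma_B,\qquad M=\min\{en,\ 1/(h\lambda)\},$$
$$\Gamma(s)=e\Big(1+\min\big\{vM,\ vb+\exp(s/\tau)\big\}\Big).$$
Here $v$ is the squared size of the shift left by one visit, $\tau$ acts as a temperature, and $M$ counts the predictions made before training ends or regularization removes the shift. The letters $c,C$ denote positive absolute constants, and $\Phi$ is the standard normal distribution function.

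We first show that the law of $V$ controls privacy in both directions. Part (a) is the usual argument for adaptive Gaussian composition.

**Lemma 1 (From $V$ to privacy).** Let $\sigma$ be the noise level of the party whose data differ, and let $s=\sqrt{V_0}/\sigma$ for some $V_0>0$.

(a) Let $\epsilon\le1$, $0<\delta\le1/4$ and $\Lambda=\log(2/\delta)$. If $P(V>V_0)\le\delta/2$ and $s\le\epsilon/(2\sqrt\Lambda)$, then $P(\mathcal S)\le\exp(\epsilon)P'(\mathcal S)+\delta$ for all $\mathcal S$.

(b) If $P(V\ge V_0)\ge\pi>0$, then $\mathrm{TV}(P,P')\ge\pi-2\Phi(-s/2)$. Also $\mathrm{TV}(P,P')\ge c_\pi\min(1,s)$, where $c_\pi>0$ depends only on $\pi$.

When the passive record $i$ differs, let $w_t'$ be the replayed weights and put
$$u_t=w_t-w_t',\qquad \rho_t=\alpha^2/\max(1,|\tilde w_{t+1}|).$$
The factor $\rho_t$ depends only on the true run.

**Lemma 2 ($|u_t|^2$ recursion).** On every transcript,
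$$|u_{t+1}|^2\le\rho_t\,\big|u_t-\mathbf 1[i\in S_t]\,(h/\alpha)\,m_{t,i}\,(x_i-x_i')\big|^2 .$$

### 5.1 Privacy Guarantees

For the active party, the dependence on $n$ in (1) can be removed entirely.

**Lemma 3 (Sensitivity of the active party).** If an active record differs, then $V\le6e$ on every transcript. For some adjacent pair, $V=e$ on every transcript.

For the passive party, define the *heat* of step $t$ as $H_t=h^2\sigma_A^2\|X_t\|_F^2$. It is the total variance that the active party's noise injects into $w$. The next lemma is our main tool.

**Lemma 4 (Erasure).** Let $\sigma_A\ge10$ and $\sigma_B\ge2$. Let $I$ be an interval of steps with $\sum_{t\in I}H_t\ge1000$. For every dataset and every history before $I$,
$$\mathbb E\Big[\prod_{t\in I}\rho_t\ \Big|\ \text{history}\Big]\le1-p_*,\qquad p_*=\exp\big(-C(1+1/\tau)\big).$$

**Lemma 5 (Sensitivity of the passive party).** Let $\sigma_A\ge10\sqrt e$, $\sigma_B\ge2$ and $q\ge2$. If a passive record differs, then $P\big(V>Cq^2\,\Gamma(C)\big)\le\exp(-q)$.

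**Theorem 1 (Sufficient noise).** Let $0<\epsilon\le1$, $0<\delta\le1/4$ and $\Lambda=\log(2/\delta)$. The pair $(\sigma_A,\sigma_B)$ is $(\epsilon,\delta)$-safe if
$$\sigma_A\ge\frac{C\Lambda^{1/2}}{\epsilon}\sqrt e\qquad\text{and}\qquad\sigma_B\ge\frac{C\Lambda^{3/2}}{\epsilon}\sqrt{\Gamma(C)}.$$

The proofs are in Appendices B.1–B.6. Since $\Gamma(C)\le e(1+vb+\exp(C/\tau))$, the privacy loss stays bounded as $n\to\infty$ with the other parameters fixed, even without regularization.

### 5.2 Lower Bounds

**Lemma 6 (Sensitivity of the examples).** Let $\sigma_A\ge1$.

(a) In Example A, $P(V\ge ce)\ge c$.

(b) In Example B, $P(V\ge c\,evb)\ge c$.

(c) For each $\gamma\in(0,1)$ there is $\tau_\gamma>0$ with the following property. If $\sigma_A\ge\sqrt e/\gamma$, $\sigma_B\ge1$ and $\tau\le\tau_\gamma$, then in Example C,
$$P\big(V\ge c\gamma^2e\min\{vM,\exp(c/\tau)\}\big)\ge1-10\gamma .$$

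**Theorem 2 (Necessary noise).** There are absolute constants $c>0$ and $\epsilon_0\in(0,c/2]$ such that, for $\delta\le\epsilon\le\epsilon_0$, every $(\epsilon,\delta)$-safe pair satisfies
$$\sigma_A\ge\frac c\epsilon\sqrt e\qquad\text{and}\qquad\sigma_B\ge\frac c\epsilon\sqrt{\Gamma(c)}.$$

The proofs are in Appendices B.7 and B.8.

Suppose $h\sigma_A\le1$. The two theorems say that, beyond the baseline $\sqrt e/\epsilon$, the passive party has two ways to be private. One is a large *ratio* $\sigma_B/\sigma_A$, of order $h\sqrt{eM}/\epsilon$. The other is a temperature high enough for clipping to erase the shift in time. The calibration (1) keeps the ratio of order one and takes no account of the temperature.

### 5.3 Optimal Calibration

In this subsection $e$ is fixed, $n\to\infty$, and $\lambda\le1/(hen)$, so that $M=en$.

**Theorem 3 (Optimal common noise).** Fix $0<\delta\le\epsilon\le\epsilon_0$. Let $\sigma^*$ be the infimum of those $\sigma$ for which $(\sigma,\sigma)$ is $(\epsilon,\delta)$-safe.

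(a) If $h$ is constant, or $h=n^{-a}$ with $a>1/2$, then $\sigma^*=\Theta(1)$.

(b) If $h=n^{-a}$ with $0<a\le1/2$, then $\sigma^*=\Theta\big((n^a/\log n)^{1/3}\big)$.

**Theorem 4 (Failure of the published calibration).** Let $h=n^{-a}$ with $3/8<a<1/2$, and use (1) with any fixed nominal budget. In Example C, $\mathrm{TV}(P,P')\to1$. Hence, for any fixed $\epsilon'<\infty$ and $\delta'<1$, the transcript is not $(\epsilon',\delta')$-DP for large $n$. When $e=1$, the same holds with a uniformly random public order and a suitable fixed label vector.

The proofs are in Appendices B.9 and B.10. One admissible choice in Theorem 4 is $\eta=1$, $b=n^{0.4}$ and $\lambda=1/n$.

The gap in [1] is that its stability recursion bounds a record's contribution by the Lipschitz constant of the loss. The passive party's actual update uses $m_{t,i}$, which has size $\sigma_A$.

The inequalities displayed in the proof of Theorem 1 of [1] treat each direction of communication separately. Theorem 4 refutes the protection against the other party that this theorem is said to provide. It makes no claim about an outsider who sees only one direction.

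## 6 Conclusions

We have characterized the noise that HDP-VFL needs. The active party's sensitivity is of order $\sqrt e$ for every sample size. The passive party's sensitivity depends on both noise levels, through an erasure time that is exponential in $1/(h\sigma_A^2\sigma_B)$.

The results concern Algorithm 1 with logistic loss and two parties, and the lower bounds do not apply to other protocols. We have not determined the constant in the exponent of $\Gamma$ or the exact power of $\log(1/\delta)$. Neither affects the orders in Theorem 3. We make no claim about accuracy, or about the particular experiments reported in [1].

## Broader Impact

Systems that use calibration (1) should be checked against Theorems 1 and 2. The passive party's guarantee assumes that the active party draws its noise as specified, so it should not be relied on against a party that deviates from the protocol.

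## References

[1] C. Wang, J. Liang, M. Huang, B. Bai, K. Bai, H. Li. Hybrid differentially private federated learning on vertically partitioned data. arXiv:2009.02763, 2020.

[2] S. Hardy et al. Private federated learning on vertically partitioned data via entity resolution and additively homomorphic encryption. arXiv:1711.10677, 2017.

[3] A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, S. Vadhan. The limits of two-party differential privacy. FOCS, 2010.

[4] Y. Hu et al. Is vertical logistic regression privacy-preserving? A comprehensive privacy analysis and beyond. arXiv:2207.09087, 2022.

[5] M. Cacace-Soret. Understanding differential privacy guarantees in split vertical federated learning. arXiv:2612.34091, 2026.

[6] A. Auddy, T. T. Cai, A. Chakraborty. Interaction and minimax rates in differentially private vertical federated linear regression. arXiv:2612.06230, 2026.

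[7] V. Feldman, I. Mironov, K. Talwar, A. Thakurta. Privacy amplification by iteration. FOCS, 2018.

[8] J. Altschuler, K. Talwar. Privacy of noisy stochastic gradient descent: More iterations without more privacy loss. NeurIPS, 2022.

[9] S. Asoodeh, M. Diaz. Privacy loss of noisy stochastic gradient descent might converge even for non-convex losses. arXiv:2305.09903, 2023.

[10] M. Hardt, B. Recht, Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. ICML, 2016.

[11] B. Hassibi, A. Sayed, T. Kailath. $H^\infty$ optimality of the LMS algorithm. IEEE Trans. Signal Processing, 1996.

[12] K. Burdzy, Z.-Q. Chen, P. Jones. Synchronous couplings of reflected Brownian motions in smooth domains. Illinois J. Math., 2006.

[13] M. Freidlin, A. Wentzell. *Random Perturbations of Dynamical Systems*. Springer, 1984.

[14] M. Hairer. Exponential mixing properties of stochastic PDEs through asymptotic coupling. Probab. Theory Related Fields, 2002.

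[15] E. Nelson. The free Markoff field. J. Funct. Anal., 1973.

## Appendix A: Standard Facts

**(A1)** We have $\ell'(\theta,y)=\mathrm{sig}(\theta)-(1+y)/2$, where $\mathrm{sig}$ is the logistic function. So $|\ell'|\le1$. If changing $\theta$ by $\Delta$ changes $\ell'$ by $\Delta r$, then $|\Delta r|\le1$ and $(\Delta r)^2\le\Delta r\cdot\Delta/4$.

**(A2)** For standard normal $\zeta$, the map $\theta\mapsto\mathbb E\,\ell'(\theta+\sigma\zeta,y)$ is increasing with slope at most $\min(1/4,1/\sigma)$. Its slope is at least $1/(50\sigma)$ when $|\theta|\le1\le\sigma$. Indeed, the slope is the convolution of the density $\mathrm{sig}'$ with the $\mathcal N(0,\sigma^2)$ density. For the lower bound, integrate over $[-1,1]$ only.

**(A3)** A centered Gaussian vector $G$ satisfies $\Pr(|G|^2\ge\frac12\mathbb E|G|^2)\ge1/12$, by the Paley–Zygmund inequality.

**(A4)** For vectors $f,g$, standard normal $z$ and $k\ge2$,
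$$(\mathbb E|f+zg|^k)^{2/k}\le|f|^2+(k-1)|g|^2.$$
For scalars this is Gaussian hypercontractivity [15]. For vectors of given lengths, averaging over $\pm z$ and using convexity shows that the collinear case is the largest.

**(A5)** For any event $\mathcal E$, $\mathrm{KL}(Q\|P)\ge Q(\mathcal E)\log(1/P(\mathcal E))-\log2$.

**(A6)** If each of $e$ events has probability at least $\pi$, then at least $\pi e/2$ of them occur with probability at least $\pi/2$.

## Appendix B: Proofs of the Results in the Main Text

### B.1 Proof of Lemma 1 [From $V$ to privacy]

(a) The transcript density is a product of Gaussian factors, and those of the unchanged party cancel in the likelihood ratio. So under $P$,
$$\log\frac{dP}{dP'}=\frac V{2\sigma^2}+\Xi,\qquad \Xi=\frac1\sigma\sum_t\langle\mu_t-\mu_t',\xi_t\rangle,$$
where $\xi_t$ is the fresh standard normal noise in the $t$-th message.

For every $k$, the variable $\exp(k\Xi-k^2V/(2\sigma^2))$ has mean one. Hence $P(\Xi>s\sqrt{2\Lambda},\,V\le V_0)\le\delta/2$. Outside an event of probability $\delta$, the log ratio is therefore at most $s^2/2+s\sqrt{2\Lambda}\le\epsilon$.

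(b) Put $g_t=\chi_t(\mu_t-\mu'_t)/\sqrt{V_0}$, where $\chi_t$ is the largest number in $[0,1]$ for which $\sum_{l\le t}|g_l|^2\le1$. With an independent standard normal $\xi$, form the statistic
$$Z=\frac1\sigma\sum_t\langle g_t,\ \text{message}_t-\mu_t'\rangle+\Big(1-\sum_t|g_t|^2\Big)^{1/2}\xi .$$
The coefficients are predictable and their squares sum to one, so $Z\sim\mathcal N(0,1)$ under $P'$. Under $P$ we have $Z=Z_0+Z_1$, with $Z_0\sim\mathcal N(0,1)$ and $Z_1\ge s\sum_t|g_t|^2\ge0$. On $\{V\ge V_0\}$ we have $Z_1\ge s$.

The test $Z\ge s/2$ gives the first bound. For the second, choose $R$ with $\Pr(|Z_0|>R)\le\pi/2$, and let $f$ truncate to $[-R-1,R+1]$. Then
$$2(R+1)\,\mathrm{TV}(P,P')\ge\mathbb E[f(Z_0+Z_1)-f(Z_0)]\ge(\pi/2)\min(1,s).\qquad\blacksquare$$

### B.2 Proof of Lemma 2 [$|u_t|^2$ recursion]

It suffices to show that $|\Pi f-\Pi g|^2\le|f-g|^2/\max(1,|f|)$, and to apply this to $\tilde w_{t+1}$ and $\tilde w'_{t+1}$. If $\varphi$ is the angle between $f$ and $g$, then
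$$|f-g|^2=(|f|-|g|)^2+2|f||g|(1-\cos\varphi).$$
Clipping increases neither term, so assume $|f|>1$. The second term is then divided by at least $|f|$. The first term vanishes if $|g|\ge1$. Otherwise it becomes $(1-|g|)^2\le(|f|-|g|)^2/|f|^2$. $\blacksquare$

### B.3 Proof of Lemma 3 [Sensitivity of the active party]

Let record $i$ differ. Put $f_t=\omega_t-\omega_t'$ and $E_t=\sum_{j\in S_t\setminus\{i\}}(r_{t,j}-r'_{t,j})^2$. Both replays receive the same $p_t$. So (A1) and Cauchy–Schwarz give
$$\Big|\alpha f_t-h\sum_{j\in S_t\setminus\{i\}}(r_{t,j}-r'_{t,j})x_j^A\Big|^2\le|f_t|^2-8\alpha hE_t+h^2bE_t\le|f_t|^2-6hE_t .$$
The vector on the left has norm at most $2$. If $i\in S_t$, record $i$ adds a vector of norm at most $2h$, which raises the squared norm by at most $12h$. Clipping does not raise it.

Summing over $t$ gives $6h\sum_tE_t\le12he$. Record $i$'s own coordinates contribute at most $4e$ to $V$, so $V\le6e$.

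For the second claim, take zero active features and flip one label. By (A1), its residual changes by exactly $1$ in each epoch, and nothing else changes. $\blacksquare$

### B.4 Proof of Lemma 4 [Erasure]

Condition on the history and relabel $I$ as $\{1,\dots,K\}$. Since $\rho_t\le1$, we may assume that the total heat first reaches $1000$ at step $K$. Put
$$\theta=\min(\tau,16),\qquad R_t=\sum_{l\le t}\big(\eta\lambda+(|\tilde w_{l+1}|-1)_+\big).$$
The quantity $R_t$ bounds the total displacement caused by regularization and clipping. Also $\prod_{t\le K}\rho_t\le1/(1+R_K)$. Since $1/16\le1/\theta\le1+1/\tau$, it suffices to prove
$$\Pr\big(R_K\ge\min(1,\sqrt\theta)\big)\ge\exp(-C/\theta).\tag{2}$$

Suppose first that some $H_t\ge8$. Then $\tilde w_{t+1}=f+G$, where $G=-h\sigma_AX_t^\top z_t$ is independent of $f$ and $\mathbb E|G|^2\ge8$. By (A3) and symmetry, with probability at least $1/24$ we have both $|G|\ge2$ and $\langle f,G\rangle\ge0$. In that case $R_K\ge1$, which proves (2).

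From now on all $H_t<8$, so $1000\le\sum_tH_t\le1008$. We will steer two copies of the algorithm so far apart that one must be displaced, and then bound the cost of steering.

**Step 1: two copies.** Run two copies on the same data from the same state, and mark the second with bars. They share $\zeta_t$ and use independent noises $z_t,\bar z_t$. Call their joint law $\mathbb P$. Define
$$d_1=0,\qquad d_{t+1}=d_t-hX_t^\top(m_t-\bar m_t).$$
Then
$$|w_t-\bar w_t-d_t|\le R_{t-1}+\bar R_{t-1}.\tag{3}$$
Let $\mathcal E=\{\max(R_K,\bar R_K)\ge\sqrt\theta\}$. Since $|w_t-\bar w_t|\le2$ and $\sqrt\theta\le4$, the event $|d_{K+1}|\ge10$ implies $\mathcal E$. Each copy has the original law, so (2) follows once we show $\mathbb P(\mathcal E)\ge\exp(-C/\theta)$.

**Step 2: a matrix dichotomy.** Put $\beta=h\sigma_A^2/\theta\ge1/\sigma_B$ and $B_t=h\beta X_t^\top X_t$. Then $\theta B_t=h^2\sigma_A^2X_t^\top X_t$, and so $\theta\operatorname{tr}B_t=H_t$.

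We have $\|B_t\|\le1/2$. If $\theta=16$, this follows from $H_t<8$. Otherwise $\beta=1/\sigma_B$ and $\|B_t\|\le\eta/\sigma_B$.

Write $\mathrm I$ for the identity matrix. Let $J_t=(\mathrm I-B_K)\cdots(\mathrm I-B_{t+1})$, with $J_K=\mathrm I$, and let $W=\sum_{t=1}^KJ_tB_tJ_t^\top$. The identity
$$J_tJ_t^\top-J_{t-1}J_{t-1}^\top=J_t(2B_t-B_t^2)J_t^\top$$
telescopes. Since $B_t\preceq2B_t-B_t^2\preceq2B_t$, we obtain
$$\tfrac12(\mathrm I-J_0J_0^\top)\preceq W\preceq \mathrm I.$$

If $J_0J_0^\top$ has an eigenvalue below $1/2$, then $\|W\|\ge1/4$. Otherwise, the inequality $1-x\ge-\frac12\log x$ on $[1/2,1]$ gives
$$\operatorname{tr}W\ge-\tfrac14\log\det(J_0J_0^\top)\ge\tfrac12\sum_t\operatorname{tr}B_t\ge500/\theta .$$
Thus $\theta\operatorname{tr}W\ge500$ or $\|W\|\ge1/4$.

**Step 3: steering.** Let $s_t$ be the conditional mean of $r_t-\bar r_t$ given the past. Define a law $\mathbb Q$ by adding the predictable vector
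$$k_t=\beta X_td_t+g_t-s_t$$
to the message $m_t$ of the first copy. The deterministic vectors $g_t$ are chosen below. Under $\mathbb Q$,
$$d_{t+1}=(\mathrm I-B_t)d_t-hX_t^\top\big[g_t+\sigma_A(z_t-\bar z_t)+(r_t-\bar r_t-s_t)\big].$$
The last two terms in the bracket are conditionally independent martingale differences. The final one has conditionally independent coordinates of variance at most $1$.

By induction, $\operatorname{Cov}(d_t)\preceq3\theta\mathrm I$ for all $t$. Moreover,
$$d_{K+1}=\mathbb Ed_{K+1}+G+G',\qquad G\sim\mathcal N(0,2\theta W),\qquad\mathbb E|G'|^2\le\theta\operatorname{tr}W/100,$$
where we used $\sigma_A\ge10$. Also $\mathbb E|G+G'|^2\le3\theta\operatorname{tr}W$.

*Case $\theta\operatorname{tr}W\ge500$.* Take $g_t=0$. By (A3) and Markov's inequality, with probability at least $1/12-1/25>1/24$ we have $|G|^2\ge\theta\operatorname{tr}W$ and $|G'|^2\le\theta\operatorname{tr}W/4$. Then $|d_{K+1}|\ge\sqrt{500}/2>10$.

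*Case $\theta\operatorname{tr}W<500$.* Let $x_*$ be a top unit eigenvector of $W$, and take $g_t=400\beta X_tJ_t^\top x_*$. Then $\mathbb Ed_{K+1}=-400Wx_*$ has norm at least $100$. Also $\mathbb Q(|G+G'|\ge90)\le1500/8100$.

In both cases,
$$\mathbb Q(\mathcal E)\ge1/24,\qquad\sum_t|g_t|^2\le400^2\beta/h.\tag{4}$$

**Step 4: the cost of the term $\beta X_td_t$.** Expectations are now under $\mathbb Q$. Put $f_t=\beta X_t\mathbb Ed_t$. Since $\|B_t\|\le1/2$,
$$|\mathbb Ed_{t+1}|^2-|\mathbb Ed_t|^2\le\frac h\beta\Big(-2\langle f_t,f_t+g_t\rangle+\tfrac12|f_t+g_t|^2\Big)\le\frac h\beta\big(|g_t|^2-|f_t|^2\big).$$
Hence $\sum|f_t|^2\le\sum|g_t|^2$. We also have
$$\beta^2\theta\sum_t\|X_t\|_F^2=\frac\beta h\sum_tH_t\le1008\,\frac\beta h.\tag{5}$$
Together with (4) and the covariance bound, this yields
$$\mathbb E\sum_t|\beta X_td_t|^2\le C\beta/h.\tag{6}$$

**Step 5: the cost of the term $s_t$.** Let $t_*$ be the first $t$ with $\max(R_t,\bar R_t)\ge\sqrt\theta$, or $K$ if there is none. The event $\{t\le t_*\}$ is determined before step $t$.

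Put $o_t=X_t(w_t-\bar w_t)$ and $\Delta_t=A_t(\omega_t-\bar\omega_t)+o_t$. The copies share $\zeta_t$, so the arguments of $\ell'$ differ by $\Delta_t$. By (A1) and $hb\le1$,
$$\mathbb E\big[|\omega_{t+1}-\bar\omega_{t+1}|^2\,\big|\,\text{past}\big]\le|\omega_t-\bar\omega_t|^2-2\alpha h\langle s_t,\Delta_t-o_t\rangle+\tfrac h4\langle s_t,\Delta_t\rangle .$$
By (A2), $|s_t|^2\le\beta\langle s_t,\Delta_t\rangle$. Summing up to $t_*$ and using $2\alpha-1/4\ge\alpha$ gives
$$\mathbb E\sum_{t\le t_*}|s_t|^2\le2\beta\,\mathbb E\sum_{t\le t_*}\langle s_t,o_t\rangle.$$
Apply Cauchy–Schwarz, and then (3), (5) and (6):
$$\mathbb E\sum_{t\le t_*}|s_t|^2\le4\beta^2\,\mathbb E\sum_{t\le t_*}|o_t|^2\le8\beta^2\,\mathbb E\sum_t\big(|X_td_t|^2+4\theta\|X_t\|_F^2\big)\le C\beta/h.\tag{7}$$

**Step 6: conclusion.** The event $\mathcal E$ is determined by the run up to step $t_*$. On these stopped runs, the chain rule together with (4), (6) and (7) gives
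$$\mathrm{KL}(\mathbb Q\|\mathbb P)=\frac{\mathbb E\sum_{t\le t_*}|k_t|^2}{2\sigma_A^2}\le\frac{C\beta}{h\sigma_A^2}=\frac C\theta .$$
By (A5), (4) and $\theta\le16$, we get $\mathbb P(\mathcal E)\ge\exp(-C/\theta)$ for a larger $C$. $\blacksquare$

### B.5 Proof of Lemma 5 [Sensitivity of the passive party]

Write $\|f\|_k=(\mathbb E|f|^k)^{1/k}$. Suppose the steps are cut into consecutive deterministic blocks with two properties:

- In every block, $\sum_t\|X_t\|_F^2\le F$.
- In every block but the last, $\prod_t\rho_t>1/4$ has probability at most $4^{-q}$, given the history before the block.

We claim that
$$\|V\|_{q/2}\le Ce(1+qvF).\tag{8}$$

**One block.** Consider a block that starts at step $t_0$ and visits the differing record $i$ exactly $\nu\le e$ times. Condition on the earlier history. Put
$$N_t=\max\Big\{\tfrac14,\prod_{t_0\le l<t}\rho_l\Big\},\qquad \hat u_t=u_t/\sqrt{N_t}.$$
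Since $N_{t+1}\ge\rho_tN_t$, Lemma 2 shows that $|\hat u_t|$ does not increase when $i\notin S_t$. When $i\in S_t$, it gives $|\hat u_{t+1}|\le|\hat u_t-m_{t,i}f_t|$, where $f_t$ is predictable and $|f_t|\le4h/\alpha\le5h$.

At such a step, (A4) and $|r_{t,i}|\le1$ give
$$\|\hat u_{t+1}\|_{2q}^2\le(\|\hat u_t\|_{2q}+5h)^2+2q(5h\sigma_A)^2 .$$
Use induction and $\nu\le\sigma_A^2$. Throughout the block, and just after its last step,
$$\|\hat u_t\|_{2q}\le|u_{t_0}|+5h\nu+5h\sigma_A\sqrt{2q\nu}\le|u_{t_0}|+12h\sigma_A\sqrt{q\nu}.$$
At the end of any block but the last, we also have $\|\sqrt{N_t}\|_{2q}\le(2\cdot4^{-q})^{1/(2q)}\le3/4$.

**All blocks.** Let $U_j$ be the unconditional value of $\|u_t\|_q$ at the start of block $j$. Let $\nu_j$ be the number of visits in that block, and put $G_j=12\sqrt{qv\nu_j}$. Hölder's inequality, applied conditionally, gives
$$\|u_t\|_q\le U_j+G_j\ \text{ within block }j,\qquad U_{j+1}\le\tfrac34(U_j+G_j).$$
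If $h\sigma_A>1$ and $\nu_j\ge1$, these bounds hold simply because $|u_t|\le2$.

Since $U_1=0$, the triangle inequality in $\ell_2$ gives $\sum_j(U_j+G_j)^2\le16\sum_jG_j^2\le Cqve$. Finally, $V\le4e+\sum_t\|X_t\|_F^2|u_t|^2$. Minkowski's inequality now proves (8).

**Choice of blocks.** A single block has $F=en$. If $\lambda>0$, blocks of $\lceil1/(\eta\lambda)\rceil$ steps have $\prod\rho_t\le\exp(-2)<1/4$ and $F\le2/(h\lambda)$. So $F\le2M$ is attainable.

Alternatively, cut the steps greedily into intervals whose heat first reaches $1000$. Group $\lceil3q/p_*\rceil$ intervals into each block, and let the remainder form the last block. By Lemma 4 and Markov's inequality, the failure probability is at most $4\exp(-3q)\le4^{-q}$. For these blocks,
$$vF\le(4q/p_*)(1000+vb).$$
If $\tau\ge1$, this is at most $Cq(1+vb)$. If $\tau<1$, then $vb\le h\sigma_A^2\le1$, so it is at most $Cq\exp(C/\tau)$.

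The better choice gives $\|V\|_{q/2}\le Cq^2\Gamma(C)$. Markov's inequality at $\exp(2)$ times this value completes the proof. $\blacksquare$

### B.6 Proof of Theorem 1 [Sufficient noise]

For large $C$, the hypotheses imply $\sigma_A\ge10\sqrt e$ and $\sigma_B\ge2$. Apply Lemma 1(a) to each ordered adjacent pair. For the active party use Lemma 3. For the passive party use Lemma 5 with $q=\Lambda\ge2$. $\blacksquare$

### B.7 Proof of Lemma 6 [Sensitivity of the examples]

**(a)** A visit to record 1 at step $t$ contributes $w_t^2$ to $V$. By (A6), it suffices to show that $P(w_t\ge1/2)\ge c$ for every $t$.

Since $w_t\le1$, we have $-r_{t,j}\ge\frac14\mathbf 1[\zeta_{t,j}\le0]$. Since also $\lambda\le1/8$,
$$\tilde w_{t+1}-w_t\ge\xi_t:=h\sum_{j\in S_t}\big(\tfrac14\mathbf 1[\zeta_{t,j}\le0]-\tfrac18-\sigma_Az_{t,j}\big).$$
The $\xi_t$ are i.i.d. Each is a Gaussian of variance $s^2=bh^2\sigma_A^2$ plus $b$ independent signs of size $h/8$. Extend the sequence to $t\le0$ by independent copies. Put $L=\lceil s^{-2}\rceil$ and $\Sigma_l=\xi_{t-1}+\dots+\xi_{t-l}$.

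We claim that, with probability at least $c$,
$$\Sigma_l\ge-\tfrac12\ \text{ for all }l\le L,\qquad\Sigma_L\ge\tfrac32.\tag{9}$$
If $s>1$, then $L=1$ and it suffices that the Gaussian part exceeds $7/4$.

If $s\le1$, then $Ls^2\in[1,2]$. The sign part has total variance at most $1/32$, so by Kolmogorov's inequality it stays within $1/4$ with probability at least $1/2$. The Gaussian part is an independent Brownian motion sampled at the times $ls^2$. With a fixed positive probability, that motion stays above $-1/4$ on $[0,2]$ and above $7/4$ on $[1,2]$. This proves the claim.

Assume (9). If $w_{t-l}=1$ for some $0\le l\le L$, take the least such $l$. No clipping from above occurs afterwards, so $w_t\ge1+\Sigma_l\ge1/2$. Otherwise $t-L>1$, because $w_1=1$, and $w_t\ge-1+\Sigma_L\ge1/2$.

**(b)** Let $t$ be the first step of an epoch. Then $u_{t+1}=\alpha w_t-\Pi(\alpha w'_t-hm_{t,1})$, and the next batch contributes $bu_{t+1}^2$ to $V$.

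Given the past, $u_{t+1}$ is monotone in $m_{t,1}$. Its values at $m_{t,1}=\pm\sigma_A$ differ by at least $\sqrt v$. So $|u_{t+1}|\ge\sqrt v/2$ throughout one of the events $\{m_{t,1}\ge\sigma_A\}$ and $\{m_{t,1}\le-\sigma_A\}$. Each event has conditional probability at least $\Phi(-2)$. Apply (A6).

**(c)** Put $\kappa=1/(1200\tau)$, and take $\tau_\gamma$ small enough that $\kappa\ge8$. The hypotheses give $h\sigma_A\le\tau$ and $he\le\tau$. In particular $v=h^2\sigma_A^2$ and $vb\le\tau$. Define
$$K=\Big\lfloor\min\Big\{T,\ \frac1{2\eta\lambda},\ \frac{\exp(\kappa/12)}{vb}\Big\}\Big\rfloor\ge1 .$$

*Step 1: the true weight stays near zero.* Let $Y_t\in\{0,1\}$ be the sum of all labels used before step $t$, and put $Z_t=w_t-hY_t/2$. The function $\psi(w)=\mathbb E\,\mathrm{sig}(w+\sigma_B\zeta)-1/2$ is odd. By (A2),
$$\alpha w_t-\eta\psi(w_t)=(1-\varrho_t)w_t\quad\text{with}\quad\eta/(50\sigma_B)\le\varrho_t\le1/2.$$
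Clipping does not increase the distance to $hY_{t+1}/2$. Hence
$$|Z_{t+1}|\le\big|(1-\varrho_t)Z_t-\varrho_thY_t/2+\xi_t\big|,$$
where $\xi_t$ is conditionally centered and sub-Gaussian with variance proxy at most $h^2b(\sigma_A^2+1)\le2vb$.

Put $F_t=\cosh(\kappa Z_t)$ and $\chi=\kappa^2vb=\kappa\eta/(1200\sigma_B)$. Since $\varrho_t\le\eta$, we have $\kappa\varrho_th/2\le\kappa h^2b\le\chi$. Therefore
$$\mathbb E[F_{t+1}\mid\text{past}]\le\exp(2\chi)\cosh\big(\kappa(1-\varrho_t)Z_t\big).$$

If $|Z_t|\ge1/4$, use the fact that $(\log\cosh)'\ge1/2$ on $[1,\infty)$. The right side is then at most $\exp(2\chi-\kappa\varrho_t/8)F_t\le\exp(-\chi)F_t$.

If $|Z_t|<1/4$, then $F_t\le\exp(\kappa/4)$. We also have $\exp(2\chi)-\exp(-\chi)\le3\exp(2\chi)(1-\exp(-\chi))$. So in both cases, with $G=3\exp(\kappa/3)$,
$$\mathbb E[F_{t+1}\mid\text{past}]\le\exp(-\chi)F_t+(1-\exp(-\chi))G .$$

It follows that $\mathbb EF_t\le G$ for all $t$. Fix $t$ and put $t_0=\max(1,t-K)$. The process $F_l+\chi G(t-l)$, for $t_0\le l\le t$, is a nonnegative supermartingale. Its maximal inequality gives
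$$P\Big(\max_{t_0\le l\le t}|Z_l|\ge\tfrac12\Big)\le6\big(1+\kappa^2\exp(\kappa/12)\big)\exp(-\kappa/6).\tag{10}$$

*Step 2: the replay stays near the true weight.* Scalar clipping is monotone and 1-Lipschitz. So $u_{l+1}$ equals $\alpha u_l-hm_{l,1}\mathbf 1[1\in S_l]$ times a number in $[0,1]$.

Each $u_t$ is therefore a sum of the earlier terms $-hm_{l,1}$, with weights in $[0,1]$ that are nondecreasing in $l$. By Abel summation, $|u_t|$ is at most twice the largest absolute partial sum of these terms. The residuals contribute at most $he\le1/16$ to a partial sum. Kolmogorov's inequality for the noise then gives
$$P\big(\max_t|u_t|>\tfrac14\big)\le256h^2\sigma_A^2e\le256\tau^2.\tag{11}$$
Choose $\tau_\gamma$ so that the right sides of (10) and (11) sum to at most $\gamma$ whenever $\tau\le\tau_\gamma$.

*Step 3: recent visits survive.* Let $\nu_t$ count the visits to record 1 in steps $t_0,\dots,t-1$. Outside the events in (10) and (11), both $|w_l|$ and $|w_l'|$ are below $1$ for $t_0\le l\le t$. So neither run is clipped, and
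$$u_t=\alpha^{t-t_0}u_{t_0}-h\sum_{t_0\le l<t:\ 1\in S_l}\alpha^{t-1-l}(r_{l,1}+\sigma_Az_{l,1}).$$
The residuals contribute at most $h\nu_t\le\gamma\sqrt{v\nu_t}$. The Gaussian sum is independent of $u_{t_0}$. Its standard deviation is at least $\sqrt{v\nu_t}/2$, because $\alpha^K\ge1/2$.

For $\nu_t\ge1$, this Gaussian falls in any given interval of length $4\gamma\sqrt{v\nu_t}$ with probability at most $4\gamma$. Thus, for every $t$,
$$P(u_t^2<\gamma^2v\nu_t)\le5\gamma.$$
Let $b_t=|S_t\setminus\{1\}|$, so that $V\ge\sum_tb_tu_t^2$. Apply Markov's inequality to the total weight $b_t\nu_t$ of the steps with $u_t^2<\gamma^2v\nu_t$. This gives
$$P\Big(V\ge\tfrac12\gamma^2v\sum_tb_t\nu_t\Big)\ge1-10\gamma.\tag{12}$$

Each of the first $\lceil e/2\rceil$ visits is followed by at least $T/4$ steps, so it is counted in $\nu_t$ for at least $K/4$ consecutive steps. At least half of these steps have $b_t=b$. Hence $\sum_tb_t\nu_t\ge eKb/16$. Finally, $vKb\ge\frac14\min\{vM,\exp(\kappa/12)\}$. $\blacksquare$

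### B.8 Proof of Theorem 2 [Necessary noise]

Safety implies $\mathrm{TV}(P,P')\le\exp(\epsilon)-1+\delta\le3\epsilon$. Suppose $V\ge V_0$ with probability at least an absolute constant. For small $\epsilon_0$, Lemma 1(b) then forces $\sigma\ge c\sqrt{V_0}/\epsilon$.

Lemma 3 gives $\sigma_A\ge c\sqrt e/\epsilon$, which is at least $20\sqrt e$ for small $\epsilon_0$. Lemma 6(a) and (b) give $\epsilon^2\sigma_B^2\ge ce(1+vb)$, and in particular $\sigma_B\ge1$.

If $\tau\le\tau_{1/20}$, Lemma 6(c) gives $\epsilon^2\sigma_B^2\ge ce\min\{vM,\exp(c/\tau)\}$. If $\tau>\tau_{1/20}$, the exponential is bounded, so the same inequality follows from Lemma 6(a).

Adding the bounds gives $\epsilon^2\sigma_B^2\ge c\,\Gamma(c)$. Decrease $c$ and then $\epsilon_0$ to obtain the stated form. $\blacksquare$

### B.9 Proof of Theorem 3 [Optimal common noise]

Here $\tau=h\sigma^3$.

(a) Theorem 2 gives $\sigma^*=\Omega(1)$. If $h$ is constant, then $b\le1/h$, so $\Gamma(C)$ is bounded uniformly over $\sigma\ge1$. If $a>1/2$, then $vM\to0$ for each constant $\sigma$. In both cases Theorem 1 applies to a large constant $\sigma$.

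(b) Let $\sigma=L(n^a/\log n)^{1/3}$, so that $\tau=L^3/\log n$. For a large constant $L$ we have $\exp(C/\tau)\le n^{a/3}$, while $vb\le h\sigma^2\to0$. So $\Gamma(C)=o(\sigma^2)$, and Theorem 1 applies for large $n$.

Now let $L$ be any number in $(0,c^{1/3}]$, with $c$ from Theorem 2. For large $n$ we have $h\sigma\le1$ and $\exp(c/\tau)\ge n\ge\sigma^2$. Also $vM=e\sigma^2n^{1-2a}\ge\sigma^2$. Hence $\Gamma(c)\ge\sigma^2$. Safety would require $\sigma\ge(c/\epsilon)\sigma\ge2\sigma$, which is impossible. $\blacksquare$

### B.10 Proof of Theorem 4 [Failure of the published calibration]

By (1), $\sigma_A\asymp\sigma_B\asymp n^{1/2-a}\to\infty$ and $\tau\asymp n^{3/2-4a}\to0$. So $\exp(c/\tau)$ grows faster than any power of $n$.

Fix $\gamma\in(0,1/10)$. For large $n$, Lemma 6(c) gives $P(V\ge V_0)\ge1-10\gamma$ with
$$V_0/\sigma_B^2\asymp\gamma^2h^2n\,\sigma_A^2/\sigma_B^2\asymp\gamma^2n^{1-2a}\to\infty .$$
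By Lemma 1(b), $\liminf\mathrm{TV}(P,P')\ge1-10\gamma$. Since $\gamma$ is arbitrary, $\mathrm{TV}(P,P')\to1$. So there are events with $P$-probability tending to $1$ and $P'$-probability tending to $0$, which rules out $(\epsilon',\delta')$-DP.

Now let $e=1$ and let the order be uniformly random. Draw the labels as independent uniform signs, and condition on the order. Each label is used once, so its contribution can be absorbed into the centered noise $\xi_t$ in Step 1 of the proof of Lemma 6(c). We then take $Y_t\equiv0$, and the stated variance proxy still holds. The rest of the proof of (12) is unchanged.

Here $T\ge n^{1-a}$, and $K\ge\lfloor T/2\rfloor$ for large $n$. With probability $1-o(1)$, record 1 is followed by at least $T/\log n$ steps, and then $\sum_tb_t\nu_t\ge n/\log n$.

So $V\ge\gamma^2vn/(2\log n)$ with probability at least $1-10\gamma-o(1)$, averaged over labels and orders. Some fixed label vector does at least as well. This threshold divided by $\sigma_B^2$ still tends to infinity. Apply the first bound of Lemma 1(b) to each order, average over orders, and let $\gamma\to0$ slowly. $\blacksquare$
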